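# The Price of Exceptions in Learning with Discriminative Feature Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Discriminative Feature Feedback*, a learner justifies each prediction by pointing to an earlier example, and a teacher answers a wrong prediction with a feature that tells the two examples apart. For a concept with $m$ components and a teacher that deviates from the protocol $k$ times, Sabato (2023) proved a mistake bound of $O(m^2+mk)$. That work obtained $O(m^2+k)$ when no two components share a label, and asked whether the same is possible in general.

We show that it is not, and determine the optimal mistake bound in the adversarial setting. For all $k\ge m$ it is $k\cdot m^{\Theta(\log m/\log k)}$, up to constant factors. In particular, no algorithm makes $O(k)+\mathrm{poly}(m)$ mistakes, whatever its running time. A constant number of mistakes per exception is attainable, and the optimal additive term that goes with it is $2^{\Theta(\log^2 m)}$. For deterministic algorithms that make a large constant number $P$ of mistakes per exception, the optimal additive term is $2^{m^{\Theta(1/P)}}$.

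## 1 Introduction

Explanations can make learning much easier than it is from labels alone. They are also a new source of errors, since a teacher who labels every example correctly may still give a wrong reason. It is therefore important to know how much a wrong explanation costs. For wrong labels the answer is known: in online classification, each one costs a constant number of mistakes.

We study this question for Discriminative Feature Feedback (Dasgupta et al., 2018). The domain is covered by $m$ hidden components, and any two components with different labels are separated by a single feature. With a perfect teacher, $O(m^2)$ mistakes suffice, even if there are infinitely many features. Sabato (2023) showed that each exception to the protocol adds $O(m)$ mistakes, and only $O(1)$ mistakes if every component has a label of its own. The latter assumption excludes, for instance, every binary problem with more than two components. Whether it can be removed was left open.

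We prove that it cannot. Exceptions are polynomially more expensive when labels are shared: with $m^2$ exceptions, every algorithm can be forced to make $\Omega(m^{2+1/11})$ mistakes. This holds with two labels, all reported correctly, and with a teacher whose features always separate the two examples being compared.

We also determine how the price of an exception falls as exceptions become more numerous. With $k\ge m$ exceptions, the optimal price is $m^{\Theta(\log m/\log k)}$. It is thus a power of $m$ whenever $k$ is polynomial in $m$, and it becomes constant only at $k=m^{\Theta(\log m)}$. The upper bound is attained by a new randomized algorithm. Finally, we show that randomization is essential for this result. Without it, a constant price requires a stretched-exponential additive term, and such a term also suffices.

## 2 Related work

Discriminative Feature Feedback was defined by Dasgupta et al. (2018), and exceptions were introduced by Dasgupta and Sabato (2020). The closest work to ours is Sabato (2023). We state the bounds from these works in the next section. For online learning from labels alone, the optimal bound with $k$ label errors and Littlestone dimension $d$ is $k+\Theta(\sqrt{kd}+d)$ (Filmus et al., 2023).

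Bar Oz et al. (2025) extended the protocol to arbitrary classes of teachers. Using secret sharing and an adaptive adversary, they constructed classes in which each exception costs on the order of the entire realizable mistake bound. Those classes are designed for that purpose, and their result gives no lower bound for the component model.

Our lower bound adapts the row-and-column protocol for testing equality with simultaneous messages (Ambainis, 1996). The cost of equality in that model was settled by Newman and Szegedy (1996) and Babai and Kimmel (1997), and the counting argument in Lemma 13 is in the spirit of the latter. Our algorithms use iterative reweighting with nets (Clarkson, 1995; Brönnimann and Goodrich, 1995), weighted majority (Littlestone and Warmuth, 1994), and the classical regret bound for Laplace's estimator. The idea of repairing a rule by deleting one feature at a time is taken from Sabato (2023).

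## 3 Setting and Preliminaries

Let $\mathcal X$ be a domain, $\mathcal Y$ a finite set of at least two labels, and $\Phi$ a set of Boolean features on $\mathcal X$ that is closed under negation. A *representation of size $m$* consists of the following.

- Components $G_1,\dots,G_m$ that cover $\mathcal X$, with labels $\ell(G_i)$. Components may be empty, so $m$ is an upper bound.
- For each $x$, a component $G(x)$ containing $x$. The target concept is $c^*(x)=\ell(G(x))$.
- For each two components $G,G'$ with different labels, a feature $\phi(G,G')=\neg\phi(G',G)$ that is true on $G$ and false on $G'$.

The representation is fixed in advance and is unknown to the learner. In round $0$ the learner sees a labeled example $(x_0,y_0)$. In round $t\ge1$ it receives $x_t$, selects an earlier example $\hat x_t$ as its *explanation*, and predicts the label that was reported for $\hat x_t$. The teacher reports a label $y_t$. If this differs from the prediction, the round is a *mistake*, and the teacher also returns a feature. The learner can evaluate and compare the features it has received.

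Each round is either *valid* or an *exception*, and we use the same terms for the example of that round. In a valid round $y_t=c^*(x_t)$. If a valid round is a mistake and $\hat x_t$ is valid, the returned feature is $\phi(G(x_t),G(\hat x_t))$. All other feedback is arbitrary, as in Dasgupta and Sabato (2020).

We work in the *adversarial setting*, where the only restriction is that the interaction contains at most $k$ exceptions. The environment may choose $x_t$ based on the past. It chooses the feedback and the status of the round after seeing $\hat x_t$. The status is hidden from the learner and cannot be changed later. Let $\mathrm{OPT}(m,k)$ be the best bound on the expected number of mistakes that a randomized algorithm can guarantee over all such problems.

Without exceptions, the optimal mistake bound is $\Theta(m^2)$ (Dasgupta et al., 2018; Dasgupta and Sabato, 2020). The latter work proved a bound of $O(m^2k+mk^2)$ for $k\ge1$, which Sabato (2023) improved to $O(m^2+mk)$. For representations with unique labels, Sabato (2023) gave a randomized algorithm with the bound $2m(m-1)+6k$. That algorithm tosses its coins only after the feedback of a round, so its analysis applies to the environments above.

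The range left open is $k\ge m$, and our main result covers all of it.

**Theorem 1.** *There are absolute constants $c,C>0$ such that for all $k\ge m\ge2$,*
$$c\,k\,m^{c\log m/\log k}\ \le\ \mathrm{OPT}(m,k)\ \le\ C\,k\,m^{C\log m/\log k}.$$

The result can also be stated as a trade-off. Let $\mathrm{Add}(m,P)=\sup_k(\mathrm{OPT}(m,k)-Pk)$ be the smallest additive term that is compatible with $P$ mistakes per exception.

**Theorem 2.** *There is an absolute constant $C$ such that for $C\le P\le m^{1/32}$,*
$$\mathrm{Add}(m,P)=m^{\Theta(\log m/\log P)}.$$

For unique labels, the additive term at $P=6$ is $O(m^2)$. Section 4 gives our lower bound, Section 5 gives the algorithm, and both theorems are derived in Section 5.3. We make no attempt to optimize constants.

## 4 A lower bound for the adversarial setting

In this section we prove the following bound.

**Theorem 3.** *Let $q$ be a prime, and let $d\ge2$ and $k\ge0$ be integers.*

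*(a) If $m\ge 2q^{4d}$, then $\mathrm{OPT}(m,k)\ge\frac14\min\{q(k+1),\ q^{d^2}-1\}$.*

*(b) If $m\ge 2q^{2d+1}$ and $d\le q$, then $\mathrm{OPT}(m,k)\ge\frac14\min\{\frac{q(k+1)}{d-1},\ q^{d^2}-1\}$.*

*Both bounds hold with two labels and a teacher that reports every label correctly, always returns a feature that is true on $x_t$ and false on $\hat x_t$, and returns a feature other than $\phi(G(x_t),G(\hat x_t))$ at most $k$ times.*

Part (b), with $d=5$ and $q$ within a factor of two of $(m/2)^{1/11}$, gives $\mathrm{OPT}(m,m^2)=\Omega(m^{2+1/11})$. This already rules out a bound of $O(m^2+k)$.

The labels in the construction are random, and the label is itself a feature. The learner would succeed if it ever received this feature. The component of an example is determined by its label and a short random fingerprint. Two fingerprints usually prove that their examples are different, which gives the teacher a legal answer that says nothing about future labels. When they do not, the teacher spends an exception.

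The difficulty is that answers leak fingerprints, so the learner can choose an explanation whose fingerprint fits the new example. We therefore use two tests, one in each direction. Defeating both requires guessing randomness that the learner has not seen.

### 4.1 A hard representation

For part (a), let $W=\mathbb F_q^d$ and $\theta=1/q$. For part (b), let $W=\{(1,z,\dots,z^{d-1}):z\in\mathbb F_q\}$ and $\theta=(d-1)/q$. In both cases, a uniformly random $w\in W$ satisfies
$$\mathbb P[v^\top w=0]\le\theta\quad\text{for every nonzero }v\in\mathbb F_q^d.\tag{1}$$
Applying this to a nonzero row gives $\mathbb P[\Delta w=0]\le\theta$ for every nonzero matrix $\Delta$.

Let $\mathcal X=\mathbb F_q^{d\times d}$, and let $\Phi$ contain all Boolean functions on $\mathcal X$. For each $X\in\mathcal X$, draw a label $y(X)\in\{0,1\}$ and vectors $a(X),b(X)\in W$, all uniformly and independently. The *key* of $X$ is
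$$\big(y(X),\ a(X),\ a(X)^\top X,\ b(X),\ Xb(X)\big).$$
A component is the set of all matrices with a given key.

In case (a) there are at most $2q^{4d}$ keys. In case (b), a key $(y,a,r,b,c)$ satisfies the nontrivial linear equation $rb=a^\top c$, so there are at most $2q^2\cdot q^{2d-1}$ keys. In both cases there are at most $m$ components.

Let $f_{b,c}$ be the feature "$Xb=c$". For $G$ with key $(1,a,r,b,c)$ and $G'$ with key $(0,a',r',b',c')$, set
$$\phi(G,G')=\begin{cases}\neg f_{b',c'}&\text{if } rb'\ne a^\top c',\\ f_{b,c}&\text{if } rb'=a^\top c'\text{ and } r'b\ne a'^\top c,\\ \text{“}y(X)=1\text{”}&\text{otherwise,}\end{cases}$$
and $\phi(G',G)=\neg\phi(G,G')$.

These features are discriminative. In the first case, $f_{b',c'}$ is true on $G'$. It is false on $G$, because $a^\top X=r$ and $Xb'=c'$ together imply $rb'=a^\top c'$. The second case is symmetric, and the third is immediate.

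### 4.2 Bounding the number of exceptions

The environment presents each matrix once, in a fixed order, and reports its true label. We first describe a teacher with no limit on exceptions.

Suppose that a mistake involves $X$ with label $1$ and $X'$ with label $0$, with keys as above. Put $\Delta=X-X'\ne0$ and
$$\psi(X,X')=\begin{cases}\neg f_{b',c'}&\text{if }\Delta b'\ne0,\\ f_{b,c}&\text{if }\Delta b'=0\text{ and }\Delta b\ne0,\\ \text{the indicator of }\{X\}&\text{otherwise.}\end{cases}$$
This feature is true on $X$ and false on $X'$. The teacher returns it if $x_t=X$, and returns its negation if $x_t=X'$.

We have $rb'-a^\top c'=a^\top\Delta b'$ and $a'^\top c-r'b=a'^\top\Delta b$. Hence the answer agrees with the representation unless one of the following holds:

1. $\Delta b'\ne0$ and $a^\top\Delta b'=0$;
2. $\Delta b'=0$, $\Delta b\ne0$ and $a'^\top\Delta b=0$;
3. $\Delta b'=\Delta b=0$.

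We declare a round to be an exception if it is a mistake and one of these events occurs.

*Proof of Theorem 3.* The choice of $\hat x_t$ depends only on the learner's coins and on the values of $y(\cdot)$ and $b(\cdot)$ at earlier matrices. It is therefore independent of $(y(x_t),b(x_t))$, and round $t$ is a mistake with probability $1/2$. Event 3 requires $(x_t-\hat x_t)\,b(x_t)=0$, so a mistake with event 3 has probability at most $\theta/2$.

The answers $\psi$ do not depend on $a(\cdot)$. Condition on $y(\cdot)$, $b(\cdot)$ and the learner's coins. This fixes the whole interaction and leaves $a(\cdot)$ uniform. In a mistake round, at most one of events 1 and 2 is then possible, and by (1) it has probability at most $\theta$. So a mistake with event 1 or 2 has probability at most $\theta/2$. Altogether, each round is an exception with probability at most $\theta$.

Now impose the limit. The actual teacher answers with $\psi$ until this would create exception number $k+1$, and follows the representation from that point on. Let $E_t$ be the event that the unlimited teacher makes at most $k$ exceptions before round $t$. On $E_t$, both teachers lead to the same prediction in round $t$. This event and this prediction are jointly independent of $y(x_t)$. By Markov's inequality, $\mathbb P[E_t]\ge1-\theta(t-1)/(k+1)$.

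Let $n=\min\{q^{d^2}-1,\lceil(k+1)/\theta\rceil\}$. The expected number of mistakes against the actual teacher is at least
$$\frac12\sum_{t=1}^n\Big(1-\frac{\theta(t-1)}{k+1}\Big)\ge\frac n4 .$$
By averaging, this holds for some fixed choice of $y(\cdot),a(\cdot),b(\cdot)$. ∎

In this construction, whether a round is an exception depends on the explanation offered in it. For a deterministic learner, the exceptional rounds can nevertheless be listed in advance. The theorem makes no claim about randomized learners when the exceptional rounds must be chosen independently of their coins.

## 5 An algorithm that matches the lower bound

We now present a randomized algorithm, `Tree-DFF`, with the following guarantee.

**Theorem 4.** *There is an absolute constant $C_0\ge1$ such that for all $2\le P\le m$, `Tree-DFF` makes at most*
$$C_0Pk+m^{C_0\log m/\log P}$$
*mistakes in expectation. It requires $m$ and $P$ as input, but not $k$.*

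The algorithm routes each example down a tree. Every node keeps a sample of past examples, called *anchors*. It looks for a conjunction that the new example satisfies and that appears to exclude nearly all anchors outside one label, and it votes for that label.

If the vote is wrong, then the component of the example is one of the few that the conjunction failed to exclude. Passing to the child of that conjunction therefore reveals $\Omega(\log P)$ bits about the component. A component is described by $\log m$ bits, so on average this can happen only $O(\log m/\log P)$ times along a path. The main task is to keep the conjunctions trustworthy, and few in number, in the presence of exceptions.

### 5.1 The algorithm

Set
$$\eta=\frac1{200\sqrt P},\quad D=\Big\lceil\frac{8\ln m}{\ln P}\Big\rceil,\quad \gamma=\frac{\eta}{100D},\quad L=\Big\lceil\frac m\eta\Big\rceil^2,\quad T=L^3,\quad Z=4mT,\quad B=T^3.$$
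The nodes have depths $s=1,\dots,D$. A node of depth $s$ updates itself on a mistake only with probability $\rho_s=B^{s-D}$, so parents change much more slowly than their children. Each node stores:

- a list $A$ of fewer than $L$ anchors, with their reported labels;
- a *buffer* of labeled examples;
- a *pool* $f_1,f_2,\dots$ of distinct features, and a subset $S_a$ of the pool for each anchor $a$;
- a *counter* with values in $\{0,\dots,D\}$;
- a weight for each *pattern*, where a pattern is a set $I\subseteq\{1,\dots,T\}$ with $|I|\le m$.

In a new node, all lists and sets are empty, the counter is $0$, and all weights are $1$.

For a pattern $I$, let $F_I$ be the set of features currently in the pool whose positions belong to $I$. We use the following terms.

- An example *matches* $I$ if it satisfies every feature in $F_I$.
- $I$ *separates* an anchor $a$ if $S_a\cap F_I\ne\emptyset$.
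- The label $y_I$ is a most common label among the anchors that $I$ does not separate. If there are none, $y_I=y_0$.
- $I$ is *sharp* if at most $\eta|A|$ anchors are unseparated and have a label other than $y_I$.

Each node also keeps a *net*, which is a list of at most $Z$ sharp patterns. The node *covers* $x$ if $x$ matches a pattern in the net. The net is chosen so that the following holds.

> **(N)** If the node does not cover $x$, then the sharp patterns matched by $x$ carry less than a $1/(4m)$ fraction of the total weight.

A node of depth less than $D$ has one child for each pattern in its net, and one *default* child.

---

**Algorithm 1: `Tree-DFF`, round $t$**

1. **Route.** Send $x_t$ from the root through depths $1,\dots,D$.
   - A node that covers $x_t$ takes the first pattern $I$ in its net that $x_t$ matches. It votes for $y_I$ and passes $x_t$ to the child of $I$.
   - A node that does not cover $x_t$ passes it to the default child, unless its counter equals $D$. In that case it interrupts the routing.
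2. **Probe.** If a node of depth $s$ interrupted the routing, draw an anchor $a$ uniformly from its list and use it as the explanation. On a mistake, the node *records* it with probability $\rho_s$, as follows.
   - Double the weight of each sharp pattern matched by $x_t$.
   - Add the returned feature to the pool, if it is new, and to $S_a$. Set the counter to $0$.
3. **Vote.** Otherwise, predict a label with the most votes ($y_0$ if there are none), using any earlier example with that label. On a mistake, each node on the path, deepest first, *records* it with probability $\rho_s$, where $s$ is its depth, as follows.
   - If the node did not cover $x_t$, increase its counter by one.
   - If it covered $x_t$ using $I$ and $A\neq\emptyset$, then with probability $\gamma$ draw a uniform anchor $a$, and delete from $S_a$ one element of $S_a\cap F_I$, if there is one.
   - Add $(x_t,y_t)$ to the buffer. If the buffer now has $T$ entries, append a uniformly random one to $A$, and return everything except $A$ to its initial state. If now $|A|=L$, empty $A$ as well.
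4. Whenever a node records a mistake, it recomputes its net and replaces all its descendants with new nodes.

---

All random draws are independent. Each recorded probe uses up $D$ increments of the counter, and the pool is cleared after $T$ recorded votes. Hence the pool never holds more than $T$ features.

A net satisfying (N) always exists. Draw $Z$ patterns in proportion to their weights and keep the sharp ones. There are at most $2^T$ vectors of feature values, so (N) fails with probability at most $2^Te^{-Z/(4m)}<1$. A net can thus be found by exhaustive search. Finally, a node with no anchors covers every example, so step 2 is well defined.

### 5.2 Bounding the mistakes of `Tree-DFF`

It suffices to consider a finite number of rounds. Let $M$ be the expected number of *vote mistakes*, that is, mistakes made in step 3. Quantities associated with a node in round $t$ refer to its state at the start of that round.

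When a depth $s$ is fixed, write $\langle Y\rangle=\mathbb E[Y]/\rho_s$. Recording coins are tossed after the feedback and the status of the round are fixed. So if $\xi_t$ is determined by that time, and vanishes unless round $t$ is a mistake that a node of depth $s$ may record, then
$$\Big\langle\sum_{t\text{ recorded at depth }s}\xi_t\Big\rangle=\mathbb E\sum_t\xi_t.\tag{2}$$
In particular, $\langle\text{number of vote mistakes recorded at depth }s\rangle=M$.

**Lemma 5.** *The expected number of probe mistakes is at most $M/D$ at each depth. Hence the algorithm makes at most $2M$ mistakes in expectation.*

*Proof.* Every node records at least $D$ vote mistakes for each probe mistake that it records. Apply (2). ∎

From now on, assume for contradiction that
$$M\ge\max\{B^D,\ 1000k/\eta^2\}.\tag{3}$$

The life of a node is divided into *phases*, each ending when the buffer fills. A *cycle* consists of $L$ consecutive phases and ends when $A$ is emptied. The last phase and the last cycle of a node may be incomplete. We first show that there are few nodes, phases and cycles.

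**Lemma 6.** *Let $N_s$ be the number of nodes ever created at depth $s$. At each depth,*
$$\langle N_s\rangle\le\frac{M}{10LT},\qquad\langle\#\text{phases}\rangle\le\frac{1.1M}{T},\qquad\langle\#\text{cycles}\rangle\le\frac{1.1M}{LT}.$$

*Proof.* At the root, $\langle N_1\rangle=B^{D-1}\le M/B\le M/(10LT)$. Each creation of a node at depth $s$, and each record at that depth, creates at most $Z+1$ nodes at depth $s+1$. Also $(Z+1)/B\le 5m/T^2\le1/(30LT)$. By Lemma 5 and induction,
$$\frac{\mathbb E N_{s+1}}{\rho_{s+1}}\le\frac{Z+1}{B}\Big(\frac{\mathbb E N_s}{\rho_s}+2M\Big)\le\frac{3M}{30LT}.$$
A complete phase contains $T$ recorded vote mistakes, and a complete cycle contains $LT$. Each node has at most one incomplete phase and one incomplete cycle. This gives the other two bounds. ∎

The next three lemmas bound three ways in which a node can fail. Call a phase *reliable* if $|A|\ge L/20$ and at most $\eta|A|/2$ of the anchors are exceptions. This is determined when the phase begins.

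**Lemma 7.** *The expected number of vote mistakes whose node at depth $s$ is in an unreliable phase is at most $0.06M+40k/\eta$.*

*Proof.* A cycle has at most $\lceil L/20\rceil\le L/19$ phases with $|A|<L/20$. By (2) and Lemma 6, these contribute at most $T\cdot\frac L{19}\cdot\frac{1.1M}{LT}\le0.06M$.

Suppose that a cycle has any other unreliable phase. Then the number $e$ of exceptions appended to $A$ in that cycle exceeds $\eta L/40$, so the cycle has at most $L<40e/\eta$ phases. Each anchor is a uniform entry of a full buffer, so (2) gives $T\langle\#\text{exceptions appended}\rangle\le k$. These phases therefore contribute at most $40k/\eta$. ∎

Let $k_s$ be the expected number of probe rounds at depth $s$ that are exceptions, whether or not they are mistakes. A round has at most one probe, so $\sum_sk_s\le k$.

**Lemma 8.** *The expected number of vote mistakes whose node at depth $s$ is in a reliable phase and does not cover $x_t$ is at most $0.06M+4Dk_s/\eta$.*

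*Proof.* For a component $G$, let $\Phi_G=\{\phi(G,G'):\ell(G')\ne\ell(G)\}$. Consider a probe with $G(x_t)=G$. Call an anchor $a$ *missing* if its label is not $\ell(G)$ and $S_a\cap\Phi_G=\emptyset$. The probe has *type 1* if at most $\eta|A|$ anchors are missing, and *type 2* otherwise. The type is determined before the anchor is drawn.

Fix a phase with $u=u_1+u_2$ recorded probe mistakes, of which $u_j$ have type $j$. Let $I_G$ be the set of positions that features of $\Phi_G$ occupy in the final pool of this phase. This is a pattern, and every example in $G$ matches it throughout the phase. In a type 1 probe with $G(x_t)=G$, the pattern $I_G$ is sharp, so its weight doubles if the probe is recorded.

The total weight starts at no more than $(T+1)^m$. By (N), each recorded probe multiplies it by at most $1+1/(4m)$. Some component accounts for at least $u_1/m$ recorded probes of type 1, so
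$$2^{u_1/m}\le(T+1)^m e^{u/(4m)}.$$
Thus $u_1\le m^2\log_2(T+1)+u/2$, and
$$u\le2m^2\log_2(T+1)+2u_2.\tag{4}$$

Next consider a type 2 probe in a reliable phase. With probability at least $\eta/2$, the drawn anchor $a$ is both missing and valid. If the round is also valid, call the probe *useful*. A useful probe is a mistake, and it returns $\phi(G,G(a))$, which is not in $S_a$.

At any time, a node has at most $mL$ pairs $(a,f)$ with $a$ valid and $f\in S_a$ of the form $\phi(\cdot,G(a))$. Each recorded useful probe adds such a pair. So the number of recorded useful probes in a phase is at most $mL$ plus the number of deletions. Moreover, $\langle\#\text{deletions}\rangle\le\gamma M$. Summing over reliable phases and using (2),
$$\frac\eta2\Big\langle\sum u_2\Big\rangle\le\mathbb E[\#\text{useful probes}]+k_s\le mL\langle\#\text{phases}\rangle+\gamma M+k_s.\tag{5}$$

Because of the counter, a phase records at most $D(u+1)$ uncovered vote mistakes. By (2), (4) and (5), the quantity in the lemma is at most
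$$D\Big(1+2m^2\log_2(T+1)+\frac{4mL}\eta\Big)\langle\#\text{phases}\rangle+\frac{4D\gamma M}\eta+\frac{4Dk_s}\eta .$$
Since $m\le\eta\sqrt L$, the expression in parentheses is at most $6L^{3/2}$. Also $D\le\sqrt L$. By Lemma 6, the first term is at most $6.6M/L\le0.02M$. The second term equals $0.04M$. ∎

Suppose that a node covers $x_t$ using $I$. An anchor $a$ is *falsely separated* if it is valid, $I$ separates it, and yet some point of $G(a)$ matches $I$. The node is *misled* if more than $\eta|A|$ anchors are falsely separated.

**Lemma 9.** *The expected number of vote mistakes whose node at depth $s$ is misled is at most $100Dk_s/\eta^2$.*

*Proof.* Call a feature $f\in S_a$ *spurious* if $a$ is valid and $f$ is true somewhere on $G(a)$. A spurious feature can be inserted only by a recorded probe that is an exception. The expected number of such insertions at depth $s$ is at most $\rho_sk_s$.

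If $a$ is falsely separated, every feature in $S_a\cap F_I$ is spurious. So a vote mistake at a misled node deletes a spurious feature with probability at least $\rho_s\gamma\eta$. Deletions cannot outnumber insertions, so the expected number of such mistakes is at most $k_s/(\gamma\eta)$. ∎

We now measure what the path of an example reveals about its component. For this we associate with each node two distributions over components, used only in the analysis. The first is Laplace's estimate from the current anchors:
$$p(G)=\frac{|\{a\in A:G(a)=G\}|+1}{|A|+m}.$$

The second, $\pi$, is inherited from the parent. At the root it is uniform. For a pattern $I$ in the net of a node with estimate $p$, let
$$R_I=\{G:\ \ell(G)\ne y_I\text{ and some point of }G\text{ matches }I\}.$$
The child of $I$ has $\pi=\frac12p+\frac12p(\,\cdot\mid R_I)$. If $R_I$ is empty, and also for the default child, we set $\pi=p$. Children are replaced whenever their parent changes, so $\pi$ is constant over the life of a node.

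For a vote mistake $t$, let $p_{t,s}$ and $\pi_{t,s}$ be the probabilities that its node at depth $s$ assigns to $G(x_t)$. Define $\pi_{t,D+1}$ by the same rule, as though nodes of depth $D$ had children. In the rest of this subsection, sums over $t$ range over vote mistakes.

**Lemma 10.** *For every $s\le D$, $\ \mathbb E\sum_t\ln(\pi_{t,s}/p_{t,s})\le0.3M$.*

*Proof.* Let $\Lambda=\ln(L+m)$. Each term of the sum is at most $\Lambda$. By (2), we may consider only recorded mistakes and then divide by $\rho_s$. Incomplete phases contribute at most $T\Lambda\langle N_s\rangle$.

Both $p$ and $\pi$ are constant during a phase. Hence the sum over a complete phase is $T$ times the conditional expectation of the term of the entry that is appended to $A$.

Suppose that a cycle appends $n\le L$ anchors, of which $n_G$ have component $G$. The product of their $p$-values is $(m-1)!\prod_Gn_G!/(n+m-1)!$. By the multinomial theorem, the product of their $\pi$-values is at most $\prod_Gn_G!/n!$. Their terms therefore sum to at most $\ln\binom{n+m-1}{m-1}\le m\Lambda$.

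By Lemma 6, the total is at most
$$T\Lambda\langle N_s\rangle+Tm\Lambda\langle\#\text{cycles}\rangle\le\frac{1.2\,m\Lambda}{L}M\le1.2\,\eta M\le0.3M,$$
where we used $\Lambda\le\sqrt L$ and $m\le\eta\sqrt L$. ∎

*Proof of Theorem 4.* Consider pairs $(t,s)$ consisting of a vote mistake and a depth. Call such a pair *bad* if round $t$ is an exception, or if the node at depth $s$ is in an unreliable phase, does not cover $x_t$, or is misled. By Lemmas 7–9 and (3), the expected number of bad pairs is at most
$$0.12DM+Dk\Big(1+\frac{44}\eta+\frac{100}{\eta^2}\Big)\le0.12DM+\frac{102Dk}{\eta^2}\le\frac{DM}4 .$$

Call a pair *informative* if it is not bad and the node voted for a label other than $y_t$. In a vote mistake, at most $D/2$ nodes voted for $y_t$. So if $g_s$ is the expected number of informative pairs at depth $s$, then
$$\sum_sg_s\ge DM/4.\tag{6}$$

Let $(t,s)$ be informative, with pattern $I$. Then $G(x_t)\in R_I$. The anchors $a$ with $G(a)\in R_I$ fall into three groups:

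- exceptions, of which there are at most $\eta|A|/2$, since the phase is reliable;
- valid unseparated anchors, of which there are at most $\eta|A|$, since $I$ is sharp;
- valid separated anchors, of which there are at most $\eta|A|$, since the node is not misled.

In addition, $m/|A|\le20m/L\le\eta/2$. It follows that $p(R_I)\le3\eta$, and hence $\pi_{t,s+1}\ge p_{t,s}/(6\eta)$. For all other pairs, $\pi_{t,s+1}\ge p_{t,s}/2$.

Let $H_s=\mathbb E\sum_t\ln(1/\pi_{t,s})$. These inequalities and Lemma 10 give
$$H_{s+1}\le H_s+(0.3+\ln2)M-g_s\ln\frac1{3\eta}.$$
We have $H_1=M\ln m$, $H_{D+1}\ge0$, $0.3+\ln 2<1$ and $\ln\frac1{3\eta}>4+\frac12\ln P$. Summing over $s$ and using (6),
$$0\le H_{D+1}<M\ln m+DM-\frac{DM}4\Big(4+\frac12\ln P\Big)=M\Big(\ln m-\frac D8\ln P\Big)\le0.$$

This is a contradiction, so (3) is false. By Lemma 5, the expected number of mistakes is at most $2B^D+2000k/\eta^2$. The theorem follows, since $\eta^{-2}=40000P$, $B=m^{O(1)}$ and $D\le9\log m/\log P$. ∎

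### 5.3 The optimal mistake bound

It remains to choose the parameters in Theorems 3 and 4.

*Proof of Theorem 1.* Let $\kappa=\log k/\log m\ge1$.

For the upper bound, suppose first that $\kappa\le C_0$. The bound $O(m^2+mk)$ of Sabato (2023, Theorem 1) is then $O(km^{C_0/\kappa})$. If $\kappa>C_0$, apply Theorem 4 with $P=\max\{2,m^{C_0/\kappa}\}$. Its additive term is then at most $k$, so the total is again $O(km^{C_0/\kappa})$.

For the lower bound, let $d=\lceil32\kappa\rceil\le33\kappa$ and $z=(m/2)^{1/(4d)}$. We claim that $\mathrm{OPT}(m,k)\ge\frac k4m^{1/(16d)}$.

If $z<4$, then $m^{1/(16d)}<2$. The claim holds because the environment can contradict the first $k$ predictions.

If $z\ge4$, choose a prime $q\in[z/2,z]$. Then $q\ge\sqrt z\ge m^{1/(16d)}$, and so $q^{d^2}\ge m^{d/16}\ge k^2$. Since $q\le k-1$, we get $q(k+1)\le q^{d^2}-1$. Theorem 3(a) gives $\mathrm{OPT}(m,k)\ge qk/4$. ∎

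*Proof of Theorem 2.* Take $C=\max\{16,2C_0\}$. The upper bound is Theorem 4 with parameter $P/C_0$.

For the lower bound, choose a prime $q\in[8P,16P]$ and let $d=\lfloor\log(m/2)/(4\log q)\rfloor$. Since $q\le P^2$ and $P\le m^{1/32}$, we have $d\ge\max\{2,\log m/(32\log P)\}$. Theorem 3(a) with $k=q^{d^2-1}-1$ gives
$$\mathrm{OPT}(m,k)-Pk\ge\frac{q^{d^2}-1}4-\frac{q^{d^2}-q}8\ge\frac{q^{d^2}}8\ge P^{d^2}=m^{\Omega(\log m/\log P)}.\qquad∎$$

## 6 Deterministic algorithms

A deterministic learner has a further weakness. The environment knows in advance which examples it will rely on, and can make those the exceptions. In this section we show that for every fixed $P\ge32$ and all large $m$, the optimal additive term of a deterministic algorithm with $P$ mistakes per exception is
$$2^{m^{\Theta(1/P)}},$$
with absolute constants in the $\Theta$. This follows from Theorems 11 and 12.

### 6.1 A stretched-exponential lower bound

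Unlike Theorem 3, the next result uses the fact that feedback may be arbitrary when the explanation is an exception.

**Theorem 11.** *Let $P,n\ge1$ be integers with $m\ge6(2n+1)^{P+1}$. Every deterministic algorithm can be forced to make $2^n-1$ mistakes with at most $(2^n-1)/(P+1)$ exceptions. Hence a price of $P$ requires an additive term of at least $(2^n-1)/(P+1)$.*

*Proof.* Present each point of $\{0,1\}^n$ once, use two labels, and contradict every prediction. In round $t$, return a literal $\lambda(x_t)$ that is true on $x_t$ and false on $\hat x_t$. Let $\lambda(x_0)$ be any literal that is true on $x_0$. The algorithm is deterministic, so this defines a single run, to which we can fit a representation in advance.

Declare $x$ an exception if it serves as an explanation more than $P$ times. There are at most $(2^n-1)/(P+1)$ exceptions. For valid $x$, let $J(x)=\{\lambda(x_t):\hat x_t=x\}$. For an exception, let $J(x)=\emptyset$. Define $\delta(x_0)=0$ and $\delta(x_t)=\delta(\hat x_t)+1$ in $\mathbb Z_3$.

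Group the examples into components by their label and the triple $(\delta,\lambda,J)$. There are at most $6(2n+1)^{P+1}$ components.

Let $G,G'$ have different labels, and triples $(\delta,\lambda,J)$ and $(\delta',\lambda',J')$. If $\delta=\delta'+1$ and $\lambda\in J'$, set $\phi(G,G')=\lambda$ and $\phi(G',G)=\neg\lambda$. The literal $\lambda$ is true on $G$ and false on $G'$, and at most one ordering of the pair meets this condition. Separate all remaining pairs by the label, regarded as a feature. Every round with a valid explanation agrees with this representation. ∎

### 6.2 A matching algorithm

**Theorem 12.** *For all integers $m\ge2$ and $1\le P\le m$, there is a deterministic algorithm that makes at most $16(P+1)k+\exp\big(O(Pm^{1/P}\log^2m)\big)$ mistakes.*

The algorithm discards each anchor after at most $P$ mistakes, and extracts as much as it can from them. Set
$$\tau=(4m)^{-1/P},\quad n=\Big\lceil\frac1\tau\ln\frac{4Pm}\tau\Big\rceil,\quad r=Pn,\quad N=2(44m)^r,\quad U=N^3 .$$
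Note that $r\ge3$. The algorithm works in *blocks* of $N$ *epochs*, and restarts after each block. Within a block, it lists the distinct features that it receives as $f_1,f_2,\dots$. An index is *used* once its feature has been received.

A *model* is a tuple $h=(I^h_1,\dots,I^h_m)$ of subsets of $\{1,\dots,U\}$, each of size at most $m$. The set $I^h_i$ is a guess of the features that the teacher returns against component $i$. All models start a block with weight $1$, and weights change only between epochs. Let $\mu$ be the distribution of the pair $(h,i)$ when $h$ is drawn in proportion to its weight and $i$ is uniform. The pair *contains* $j$ if $j\in I^h_i$.

Each epoch starts with no anchors. Every live anchor $a$ has a set $V_a$ of pairs. An index is *popular* for $a$ if a pair drawn from $\mu(\,\cdot\mid V_a)$ contains it with probability at least $\tau$. The anchor *accepts* $x$ if $f_j(x)$ is false for every used popular index $j$.

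---

**Algorithm 2: the deterministic algorithm, round $t$**

1. If some live anchor $a$ accepts $x_t$, use it as the explanation. On a mistake with feature $f_j$, keep in $V_a$ only the pairs that contain $j$. If $f_j(x_t)$ is false, set $V_a=\emptyset$ instead.
2. Otherwise, use $x_0$. On a mistake, make $a=x_t$ a live anchor. Let $V_a$ consist of the pairs that contain no used index $j$ with $f_j(a)$ true.
3. *Retire* an anchor as soon as $\mu(V_a)\le1/(4m)$. It *refutes* each model that appears in no pair of $V_a$.
4. After $N$ retirements, end the epoch. Halve the weight of each model that was refuted by at least $N/2$ of these anchors.

---

**Lemma 13.** *There are never more than $N$ live anchors, and an epoch has at most $2(P+1)N$ mistakes.*

*Proof.* We prove this for as long as at least $U/2$ indices are unused. It then follows that a block has at most $2(P+1)N^2<U/2-1$ mistakes, so this condition never fails.

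The weights and the sets $V_a$ are invariant under permutations of the unused indices. A pair contains at most $m$ indices, so at most $m/\tau\le4m^2<U/2$ indices are popular for an anchor at any time. Hence no unused index is popular. Each mistake in step 1 therefore multiplies $\mu(V_a)$ by less than $\tau$, and an anchor retires after at most $P$ such mistakes.

Fix a time. Each live anchor $a$ has gone through sets $V_a^1\supseteq\dots\supseteq V_a^P$, where the last is repeated if necessary. Each of them has measure greater than $1/(4m)$. Draw $r=Pn$ independent infinite i.i.d. sequences from $\mu$, and assign $n$ of them to each $e\in\{1,\dots,P\}$. From every sequence assigned to $e$, let $a$ select the first pair that lies in $V_a^e$. The *signature* of $a$ is the vector of the $r$ selected positions.

Each position has mean at most $4m$, so the positions sum to at most $16mr$ with probability at least $3/4$. The probability that some index that was ever popular for $a$ is contained in none of the selected pairs is at most $(Pm/\tau)e^{-\tau n}\le1/4$. Hence we can fix the sequences so that at least half of the live anchors have a sum of at most $16mr$ and miss no such index.

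These anchors have distinct signatures. Indeed, suppose that $a$ and a later anchor $a'$ have the same one. Since $a$ did not accept $a'$, some index $j$ that was then used and popular for $a$ has $f_j(a')$ true. One of the pairs selected by $a$ contains $j$. This pair was also selected by $a'$, so it lies in $V^1_{a'}$, contrary to step 2.

There are at most $\binom{16mr}r\le(44m)^r$ signatures with a sum of at most $16mr$, so there are at most $N$ live anchors. An epoch thus has at most $2N$ anchors. Each accounts for at most $P+1$ mistakes, including the one that created it. ∎

*Proof of Theorem 12.* Fix a complete block. Let $h^*$ be the model whose $i$-th set holds the indices of all features of the form $\phi(\cdot,G_i)$ that are received in this block.

Suppose that an anchor $a$ is valid, as are all the rounds in which it caused a mistake in step 1. Then the pair $(h^*,i)$ with $G_i=G(a)$ remains in $V_a$. So each anchor that refutes $h^*$ can be charged to an exception, and different anchors are charged to different rounds.

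A retiring anchor refutes models carrying at least $3/4$ of the weight. By Markov's inequality, the models whose weights are halved in step 4 carry at least half of the weight. So each epoch multiplies the total weight by at most $3/4$. If the weight of $h^*$ is halved $b$ times, then
$$2^{-b}\le(U+1)^{m^2}(3/4)^N.$$
Since $N\ge(44m)^3$, this gives $b\ge0.41N-m^2\log_2(U+1)\ge N/4$.

A complete block therefore contains at least $N^2/8$ exceptions. By Lemma 13, every block has at most $2(P+1)N^2$ mistakes. The total number of mistakes is at most $16(P+1)k+2(P+1)N^2$, and $\ln N=O(Pm^{1/P}\log^2m)$. ∎

## 7 Conclusions

When components may share labels, the optimal mistake bound for Discriminative Feature Feedback with $k\ge m$ adversarial exceptions is $k\cdot m^{\Theta(\log m/\log k)}$. The bound $O(m^2+k)$ for unique labels therefore does not extend to the general model, even if $m^2$ is replaced by an arbitrary polynomial. A constant price per exception costs a quasi-polynomial additive term with randomization, and a stretched-exponential one without it.

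Two questions remain. The first is the leading constant in the exponent of Theorem 1. The second is computational. Our algorithms keep exponentially many weights, and we do not know whether the optimal trade-off can be attained with a running time per round that is polynomial in the additive term.
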